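# Adaptive Monte Carlo with a Gaussian Drift, The Best Rate of Convergence in Probability

Claude

*Autonomous unpublished manuscript*

**Abstract :**

Arouna's adaptive Monte Carlo estimator converges at rate $\sqrt n$ when its drift converges almost surely to the minimizer of the variance. We ask how fast the same estimator can converge in probability when the drift is an arbitrary adapted sequence, which may depend on the payoff and on its price. We find the exact exponent for non-negative, non-exponential payoffs which grow at most exponentially and are radially non-decreasing up to an exponential factor. It is an explicit function of the directions in which the payoff vanishes. It equals $1$ for a call on one asset, and $1-\phi^{-8/\sqrt5}=0.8212\ldots$ for the strictly positive payoffs of the class, where $\phi$ is the golden ratio. The fast rules need the price or an accurate pilot estimate of it, and they do not improve the mean square error.

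KEY WORDS: Monte Carlo methods, adaptive importance sampling, controlled martingales, rate of convergence.

## 1 Introduction

Let $Z,Z_1,Z_2,\dots$ be independent standard Gaussian vectors of $\mathbb R^d$. The method of Arouna [3] estimates $V=\mathbb E[\varphi(Z)]$ by

$$S_n=\frac1n\sum_{l=1}^n g(\theta_{l-1},Z_l),\qquad g(\theta,z)=\varphi(z+\theta)\,e^{-\theta\cdot z-\|\theta\|^2/2},$$

where the drift $\theta_n$ is chosen from the past. Let $\theta^*$ minimize the variance of $g(\theta,Z)$, and let $\sigma^2$ be the minimum. Under moment assumptions, $\sqrt n(S_n-V)$ converges in law to $\mathcal N(0,\sigma^2)$ when $\theta_n\to\theta^*$ almost surely.

Later work weakened the assumptions [9] and gave other ways to learn $\theta^*$ [8, 10]. Delyon and Portier [5] proved for general parametric families that adaptation does as well as an oracle who uses the targeted parameter from the start. Faster rates are known when the sampling laws approach a law of zero variance (see [13] and [5, Remark 1]). A change of drift cannot do this unless $\varphi$ is exponential.

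An oracle, however, may adapt too. *What is the best rate of convergence of $S_n$ over all adapted sequences of drifts?* In mean square nothing can be gained, since orthogonality of martingale increments gives $n\,\mathrm{var}(S_n)\ge\sigma^2$. We show that the answer is different for convergence in probability. Under hypotheses (A) and (B) of Section 3 there is an explicit critical exponent $r^*>1/2$: every rate $n^r$ with $r<r^*$ is attained, and none with $r>r^*$ is. To our knowledge, neither the possibility of beating $\sqrt n$ when $\sigma>0$ nor the limit to this gain has been observed.

The closest results concern controlled martingales. Gurel-Gurevich, Peres and Zeitouni [6] and Armstrong and Zeitouni [2] (see also Alexander [1]) show that a controller can raise the probability of being near the origin at a given time above the order $n^{-1/2}$. We borrow from [6] the idea of moving slowly near the target and quickly away from it. In [2, 6] the increments are bounded and non-degenerate, so the martingale still spreads on the scale $\sqrt n$. Here the scale itself changes, and it does so at all large times.

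Section 2 contains two estimates for random walks. The main result is stated and proved in Section 3. Section 4 computes the exponent for some options, and Section 5 discusses rules which do not know $V$.

## 2 Estimates for random walks

We recall a classical bound, which combines the inequalities of Doob, von Bahr–Esseen and Marcinkiewicz–Zygmund (see [12]).

**Theorem 1.** *Let $R_l=\xi_1+\dots+\xi_l$ have independent, identically distributed, centred steps. For every $p>1$,*

$$\mathbb E\big[\max_{l\le t}|R_l|^p\big]\le C_p\,t^{\max(1,p/2)}\,\mathbb E|\xi_1|^p .$$

The next lemma rests on Lindley's recursion [11] and the Pollaczek–Khinchine computation of queueing theory.

**Lemma 1.** *Suppose that the steps have the law of $\xi=g-1$, where $g\ge0$ and $\mathbb E[g]=1$. Let $1<p\le2$, $t\ge1$ and $y=(t\,\mathbb E[g^p])^{1/p}<\infty$. For $x\ge1$,*

$$\mathbb P\big(\max_{l\le t}R_l<x\big)\le\frac{C_p\,y}{t\,\mathbb E[g;\,g>4x]},\qquad \mathbb P(R_t\le-x)\le e^{2-x/y}.$$

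*Proof.* Put $Y_l=\max_{0\le i\le l}R_i$ and $h_l=\mathbb E[e^{-Y_l/x}]$, which is non-increasing in $l$. With $\xi$ independent of $Y_l$, the variable $Y_{l+1}$ has the law of $(Y_l+\xi)_+$. So $I_l=(Y_l+\xi)_-$ lies in $[0,1]$ and has mean $\mathbb E[Y_{l+1}-Y_l]$, and

$$h_l\,\mathbb E[e^{-\xi/x}]=h_{l+1}+\mathbb E[e^{I_l/x}-1]\le h_l+\tfrac2x\,\mathbb E[Y_{l+1}-Y_l].$$

Moreover

$$\mathbb E[e^{-\xi/x}]-1=\mathbb E[e^{-\xi/x}-1+\xi/x]\ge\tfrac1{2x}\,\mathbb E[g;\,g>4x].$$

Summing over $l<t$ gives $t\,h_t\,\mathbb E[g;\,g>4x]\le4\,\mathbb E[Y_t]$. Since $\mathbb E|\xi|^p\le2\,\mathbb E[g^p]$, Theorem 1 gives $\mathbb E[Y_t]\le C_py$. The first bound follows from $\mathbb P(Y_t<x)\le e\,h_t$.

For the second, note that $y\ge1$ and that $e^{-z}\le1-z+|z|^p$ for $z\ge-1$. Hence $\mathbb E[e^{-R_t/y}]\le e^2$, and Markov's inequality applies. ∎

## 3 The framework

Let $\varphi\ge0$ be a Borel function with $0<V<\infty$, and let $f$ be the density of $Z$. A *rule* is a sequence $(\theta_n)_{n\ge0}$ adapted to a filtration $(\mathcal F_n)$ for which $Z_n$ is $\mathcal F_n$-measurable and independent of $\mathcal F_{n-1}$. It may depend on $\varphi$ in any way. Every rule gives an unbiased $S_n$. We use two hypotheses.

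**(A)** $\varphi$ is not almost everywhere equal to a function $z\mapsto ae^{v\cdot z}$.

**(B)** There exist $z_0\in\mathbb R^d$ and $L\ge0$ such that $\varphi(z)\le e^{L(1+\|z\|)}$ for all $z$, and $\rho\mapsto e^{L\rho}\varphi(z_0+\rho\omega)$ is non-decreasing on $(0,\infty)$ for every unit vector $\omega$.

**Remark 3.1.** Hypothesis (A) says that no drift has zero variance. Hypothesis (B) holds if $\log\varphi$ is Lipschitz. It also holds if $\varphi$ is convex, vanishes somewhere and grows at most exponentially. Under (B) the minimizer $\theta^*$ exists and is unique [9, Proposition 4.1].

Let $\nu(dz)=\varphi(z)f(z)\,dz/V$, and let $\Sigma$ be the support of the law of $(z-z_0)/\|z-z_0\|$ under $\nu$. For unit vectors $u$ put

$$c_u=\max_{\omega\in\Sigma}\,(u\cdot\omega)_+^2,\qquad c=\min_{u}c_u\in[0,1],$$

and define

$$\kappa=c\left(\frac{1+2c-D}{1+2c+D}\right)^{2c/D},\qquad D=\sqrt{1+4c^2},\qquad r^*=1-\kappa,\tag{1}$$

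with $\kappa=0$ when $c=0$.

**Theorem 2.** *Assume (A) and (B).*

1. *For every $r<r^*$ there is a rule, adapted to the natural filtration of $(Z_n)$, such that*
$$n^r(S_n-V)\xrightarrow{\ \mathbb P\ }0 .$$
*It also satisfies $S_n\to V$ a.s., $\ \mathbb P(\theta_n=\theta^*)\to1$ and $\|\theta_n\|^2\le C\log(n+2)$.*

2. *For every $r>r^*$ and $a>0$, uniformly over all rules,*
$$\frac1N\sum_{n=1}^N\mathbb P\big(n^r|S_n-V|\le a\big)\longrightarrow0 .$$
*In particular no rule makes $n^r(S_n-V)$ tight.*

A weaker obstruction holds without (B).

**Theorem 3.** *Assume (A). There is a constant $C$ such that for every rule, every $K\ge1$ and every $N\ge2$,*

$$\frac1N\sum_{n=1}^N\mathbb P\big(n|S_n-V|\le K\big)\le\frac{CK}{\log N}.$$

*In particular no rule gives $S_n-V=o(n^{-1}\log n)$ in probability.*

**Remark 3.2.** Part 1 of Theorem 2 shows that the central limit theorem of [3] fails if the almost sure convergence of $\theta_n$ is replaced by convergence in probability.

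**Remark 3.3.** Here is the idea behind (1). Under a large drift the weight $g$ is usually tiny and occasionally huge. A surplus in the sum of the weights is therefore easy to remove, while a deficit can only be gambled away. Put

$$\beta(b)=\frac{cb^2}{1+2cb},\qquad 0\le b\le1 .$$

Facing a deficit $x$, one can give the weights a tail of index $1+b$ near $x$. The gamble then takes about $x^{1+\beta(b)}$ steps, and multiplies the deficit by $\lambda$ with probability about $\lambda^{-b}$. The exponent $\kappa$ comes from the best compromise between speed and risk over all scales of $x$.

In the proofs we divide $\varphi$ by $V$, so that $V=1$, and we write $M_n=n(S_n-1)$. Under (B) we also replace $\varphi$ by $g(z_0,\cdot)$. This only translates the drifts and enlarges $L$, so we may take $z_0=0$. The letter $C$ denotes constants which may change from line to line.

### 3.1 The critical curve

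**Lemma 2.** *There is a concave $C^1$ function $Q$ on $(-\infty,1]$ with $Q(1)=1$, with $0<Q'\le1$ on $(-\infty,1)$, and with*

$$s\big(1+\beta(Q'(s))\big)\le Q(s)\le s+\kappa\qquad(0\le s\le1).\tag{2}$$

*If $c>0$, there is $s_-\in(\kappa,1)$ such that $Q(s)=s+\kappa$ for $s\le s_-$ and the first inequality of (2) is an equality on $[s_-,1]$. The derivative $Q'$ is Lipschitz on $(-\infty,s]$ for each $s<1$.*

*Proof.* For $c=0$ take $Q(s)=s$. For $c>0$ let $\pi(b)=1+(2c-1)b-cb^2$, which is positive on $[0,1]$, and set

$$\tau(b)=\exp\Big(-\int_0^b\frac{2c\,da}{\pi(a)}\Big),\qquad s(b)=(1+2cb)\tau(b),\qquad q(b)=(1+2cb+cb^2)\tau(b).$$

Then $q=(1+\beta)s$ and $s(0)=q(0)=1$. Differentiation gives

$$s'(b)=-\frac{2cb(1+cb)\tau(b)}{\pi(b)},\qquad q'(b)=b\,s'(b).$$

Since $\int_0^1 da/\pi(a)=\frac1D\log\frac{1+2c+D}{1+2c-D}$, we have $q(1)-s(1)=c\,\tau(1)=\kappa$.

Let $s_-=s(1)=\kappa/\beta(1)$. Define $Q(s(b))=q(b)$ on $[s_-,1]$, and $Q(s)=s+\kappa$ for $s\le s_-$. Then $Q'(s(b))=b$, and all the assertions follow. ∎

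### 3.2 The weights under a large drift

We assume (B) in this subsection. Write $\theta=-\sqrt{2T}\,u$ with $\|u\|=1$, and put

$$g=g(\theta,Z),\qquad W(z)=\log\varphi(z)-\theta\cdot z,\qquad\bar\nu(v)=\nu(W>v).$$

A change of variable gives $\mathbb E[g\,h(g)]=\int h(e^{T+W})\,d\nu$ for $h\ge0$. In particular

$$\mathbb E[g;\,g>y]=\bar\nu(\log y-T).\tag{3}$$

**Lemma 3.** *The following bounds hold uniformly in $u$.*

(i) *For $b\in[0,1]$ and $T\ge0$, we have $\mathbb E[g^{1+b}]\le\exp\big((b+c_ub^2)T+C(1+\sqrt T)\big)$.*

(ii) *Let $c>0$ and $0<a<a'$. For large $T$ and all $v\le2c_uaT$, we have $\bar\nu(v)\ge C^{-1}e^{-a'v_+/2}$.*

(iii) *Let $c>0$ and $\zeta,\delta\in(0,1)$. For large $T$, all $a\in[0,1]$ and all $v\le v'\le2c_uaT$,*
$$\bar\nu(v')\ge(1-\delta)\,e^{-(a+\zeta)(v'-v)}\,\bar\nu(v).$$

*Proof.* (i) We have $W(z)\le L+(L+\sqrt{2c_uT})\|z\|$ for $\nu$-almost every $z$. Therefore

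$$\mathbb E[g^{1+b}]\le e^{bT+2L}\,\mathbb E\big[e^{\lambda\|Z\|}\big],\qquad\lambda=2L+b\sqrt{2c_uT}.$$

By Gaussian concentration the last expectation is at most $e^{\lambda\sqrt d+\lambda^2/2}$.

(ii) Choose a small $\varepsilon>0$ with $(1+\varepsilon)(1-2\varepsilon)^{-2}a<a'$. Cover $\Sigma$ by finitely many open caps of diameter at most $\varepsilon\sqrt c$, centred on $\Sigma$. In each cap, the directions along which $\varphi$ is not identically zero have positive surface measure. By (B) there is thus $\rho_0\ge1$ such that each cap contains a set of directions $\omega$, of measure at least $1/\rho_0$, for which

$$\varphi(\rho\omega)\ge e^{-L\rho}/\rho_0\qquad\text{for all }\rho\ge\rho_0 .$$

Take a cap which contains a maximizer in the definition of $c_u$. On it $u\cdot\omega\ge(1-\varepsilon)\sqrt{c_u}$. For large $T$, the above directions therefore satisfy $W(\rho\omega)>(1-2\varepsilon)\sqrt{2c_uT}\,\rho$ for $\rho\ge\rho_0$. As $v\le2c_uaT$, we get $W(\rho\omega)>v$ for $\rho\ge\rho_1$, where $\rho_1^2=\rho_0^2+(1-2\varepsilon)^{-2}av_+$. Hence

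$$\bar\nu(v)\ge C^{-1}\int_{\rho_1}^{\rho_1+1}e^{-L\rho-\rho^2/2}\,d\rho\ge C^{-1}e^{-(1+\varepsilon)\rho_1^2/2}\ge C^{-1}e^{-a'v_+/2}.$$

(iii) Fix $0<a<a_1$. We claim that for large $T$,

$$\bar\nu(v+h)\ge(1-\delta)e^{-a_1h}\,\bar\nu(v)\qquad(0\le h\le1,\ v\le2c_uaT).\tag{4}$$

First let $v$ be large, and put $\mathcal A=\{W>v,\ \|z\|^2\le a_1v\}$. We have $\nu(\|z\|^2>a_1v)\le e^{-a_1v/2+O(\sqrt v)}$. By (ii) with $a'\in(a,a_1)$, it follows that $\nu(\mathcal A)\ge(1-o(1))\bar\nu(v)$ as $v\to\infty$, uniformly in the drifts considered.

On $\mathcal A$ we have $-\theta\cdot z\ge v-L-L\|z\|$. Put $\lambda=h/(v-L-2L\sqrt{a_1v})$. Hypothesis (B) gives $\varphi((1+\lambda)z)\ge e^{-L\lambda\|z\|}\varphi(z)$. So for $z\in\mathcal A$,

$$W((1+\lambda)z)>v+h,\qquad(\varphi f)((1+\lambda)z)\ge e^{-a_1h-O(v^{-1/2})}(\varphi f)(z).$$

The dilation has Jacobian at least one. This proves (4) when $v$ is at least some constant $v_0$.

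For $v<v_0$, part (ii) bounds $\bar\nu(v)$ below by a positive constant. Moreover, for every $B>0$,

$$\nu(v<W\le v+1)\le\nu(|\log\varphi|>B)+e^B(2B+1)/\|\theta\|.$$

Taking $B$ and then $T$ large completes the proof of (4).

Iterating (4) gives $\bar\nu(v')\ge(1-\delta)^{1+v'-v}e^{-a_1(v'-v)}\bar\nu(v)$. Take $a_1=a+\zeta/3$, and decrease $\delta$ so that $-\log(1-\delta)\le\zeta/3$. Uniformity in $a$ follows by rounding $a$ up to a positive multiple of $\zeta/3$. ∎

**Lemma 4.** *Let $b\in(0,1]$ and $\varepsilon>0$. For every large $x$ there is a drift with $\|\theta\|^2\le4\log x$ such that*

$$\mathbb E[g^{1+b}]\le x^{b-\beta(b)+\varepsilon},\qquad\mathbb E[g;\,g>4x]\ge x^{-\beta(b)-\varepsilon}.$$

*Proof.* Take $u$ with $c_u=c$, and $T=(1+\varepsilon')\log x/(1+2cb)$ with $\varepsilon'$ small. The first bound is Lemma 3 (i), because $(b+cb^2)/(1+2cb)=b-\beta(b)$.

For the second we use (3) and note that $\log(4x)-T\le(2cb-\varepsilon'/3)T$ for large $x$. If $c>0$, Lemma 3 (ii) gives

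$$\bar\nu(2cbT)\ge C^{-1}e^{-(1+\varepsilon')cb^2T}=C^{-1}x^{-(1+\varepsilon')^2\beta(b)}.$$

If $c=0$, then $\bar\nu(-\varepsilon'T/3)\to1$, since $W/T\to0$ $\nu$-almost everywhere. ∎

### 3.3 Proof of Theorem 2, part 1

We may suppose $r>1/2$. We prove slightly more. The rule will use $V$ only through a *pilot*, that is, an adapted sequence $(\hat V_n)$ such that

$$\hat V_n-V=O(n^{-r'})\quad\text{a.s., for some }r'>r.\tag{5}$$

The choice $\hat V_n=V$ is always allowed.

*Stage 1. The rule.* Choose $k$ with $\max(\kappa,1-r')<k<1-r$, and put $\eta=k-\kappa$. Choose $0<\delta\le\eta/8$ with $k+\delta<1-r$, and put $s_i=k+(i+1)\delta$. By (2),

$$Q(s_0)\le2k-\eta+\delta<1-\eta/2.\tag{6}$$

Let $m\ge1$ be the first index with $Q(s_m)\ge1-\eta/2$. It exists, with $s_m<1$, because $Q(s)\ge s$. Put $\varepsilon=\delta/(3m)$ and $b_i=Q'(s_i)$.

For an integer $j$ above a large constant $j_0$, set

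$$x_i=j^{s_i}\quad(i\le m),\qquad t_i=\big\lfloor x_i^{1+\beta(b_i)}\,j^{(1+b_i)\delta-3\varepsilon}\big\rfloor\quad(i<m),$$

and let $\vartheta_i$ be the drift given by Lemma 4 for $(b_i,\varepsilon,x_i)$. Using (2),

$$x_0\le t_0,\qquad t_i\le j^{Q(s_i)+2\delta}\le j^{1-\eta/4},\qquad\sum_{i<m}t_i\le j.\tag{7}$$

Let $E_j$ be an event of probability $j^{-2k}$ which depends only on $Z_j$. Let $\bar\vartheta_n$ be a fixed vector with $\|\bar\vartheta_n\|^2=20\log n$. The rule starts at rest and goes repeatedly through three phases.

* **Rest.** Use $\theta^*$. If step $j\ge j_0$ is a resting step and $E_j$ occurs, start an ascent at time $j$.
* **Ascent.** Use $\vartheta_0$ for a block of $t_0$ steps, then $\vartheta_1$ for $t_1$ steps, and so on. After the $m$ blocks use $\theta^*$. Stop at the first time $n\ge j$ with $S_n\ge\hat V_n$.
* **Descent.** Use $\bar\vartheta_n$ at step $n$, and stop as soon as $S_n<\hat V_n$. Then return to rest.

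An ascent and the following descent form a *correction*.

*Stage 2. The blocks.* For every $j\ge j_0$, whether or not an ascent starts there, consider the $m$ complete blocks built from $Z_{j+1},Z_{j+2},\dots$ They are independent of each other and of $E_j$. Let $F_i$ be the event that the partial sums of $g-1$ within block $i$ all stay below $x_i$.

Apply Lemma 1 to block $i$ with $p=1+b_i$. Lemma 4 gives $y\le x_{i+1}j^{-\varepsilon}$, and then

$$\mathbb P(F_i)\le Cj^{-b_i\delta+3\varepsilon}.$$

Also, the sum of $g-1$ over block $i$ is below $-x_{i+1}/4$ with probability at most $e^{2-j^\varepsilon/4}$.

Concavity gives $\delta(b_0+\dots+b_{i-1})\ge Q(s_i)-Q(s_0)$. With (6), the events $H_i=E_j\cap F_0\cap\dots\cap F_{i-1}$ therefore satisfy

$$\mathbb P(H_i)\le Cj^{-Q(s_i)-\eta+2\delta}\qquad(0\le i\le m).$$

In particular $\mathbb P(H_m)\le Cj^{-1-\eta/4}$. Let $\Gamma_i$ be the sum of the weights $g$ over block $i$, and put $U_j=\sum_{i<m}\mathbf 1_{H_i}(t_i+\Gamma_i)$. By independence and (7),

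$$\mathbb E[U_j]=2\sum_{i<m}t_i\,\mathbb P(H_i)\le Cj^{-\eta/2}.\tag{8}$$

*Stage 3. The paths.* Put $w_n=n^{2k}\log^2n$. Almost surely, the following hold for all large $n$ and $j$.

(a) $n|\hat V_n-1|\le n^k$ and $g(\bar\vartheta_n,Z_n)\le1/2$.

(b) Some $E_l$ with $n-w_n<l<n$ occurs, and $\big|\sum_{l<i\le n}(g(\theta^*,Z_i)-1)\big|\le n^{s_0}/4$ for every $l\in[n-w_n,n]$.

(c) $H_m$ does not occur, and no block $i$ has a sum of $g-1$ below $-x_{i+1}/4$.

Each follows from (5) or the Borel–Cantelli lemma. For (a) we use

$$\mathbb E\sqrt{g(\theta,Z)}=e^{-\|\theta\|^2/8}\,\mathbb E\sqrt{\varphi(Z+\theta/2)}\le Ce^{-\|\theta\|^2/8+L\|\theta\|}.$$

For (b) we use the independence of the $E_l$, and Theorem 1 with a large $p$. For (c) we use Stage 2.

By (a) every descent ends. In an endless ascent, $M_n$ would eventually move as a centred random walk of positive variance and stay below $n^k$. Since $k<1/2$, this contradicts the law of the iterated logarithm. So every correction ends.

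Call a time $n$ *calm* if step $n$ is a resting step or the last step of a descent. Since $M$ falls by at most one per step, (a) gives $|M_l|\le l^k+1$ when a descent ends at a large time $l$. By (b) we deduce

$$|M_n|\le n^{s_0}/2\qquad\text{for all large calm }n.\tag{9}$$

Consider an ascent which starts at a large time $j$. By (9), (c) and induction, $M\ge-x_i/2$ at the start of block $i$, if that block is reached. If $F_i$ does not occur, running the whole block would bring $M$ at some point to at least $x_i/2\ge(2j)^k$. By (a), the ascent then stops in that block at the latest. By (c), this happens for some $i<m$.

The ascent thus lasts at most $\min(j,U_j)$ steps. Since $x_0\le t_0$, we also have $M\le U_j$ throughout it.

If the descent has not stopped after $l$ steps, (a) gives $-(2j+l)^k\le U_j-l/2$. Hence $l/2\le2U_j+\sqrt l$, and so $l\le8U_j$. The whole correction therefore lasts at most $10U_j$ steps, during which $|M|\le11U_j$.

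*Stage 4. Conclusion.* These bounds can fail only for finitely many corrections, and those end in finite time. By (8) and Markov's inequality,

$$\mathbb P(n\text{ is not calm})\le o(1)+\sum_{j_0\le j<n}\mathbb P(10U_j\ge n-j)\le o(1)+C\sum_{j<n}\frac{j^{-\eta/2}}{n-j}\longrightarrow0 .$$

Since $s_0<1-r$, (9) shows that $n^r(S_n-1)\to0$ in probability. At a calm time $\theta_n=\theta^*$ unless $E_n$ occurs, so $\mathbb P(\theta_n=\theta^*)\to1$.

By (8) and the Borel–Cantelli lemma, $U_j\le j^{1-\eta/4}$ for all large $j$. This gives $M_n/n\to0$ a.s. The bound on $\|\theta_n\|$ holds by construction. ∎

### 3.4 Proof of Theorem 3 and of Theorem 2, part 2

*Stage 1. A test function bounds the time spent near zero.*

**Lemma 5.** *Assume (A), and let $K\ge1$ and $\Delta\ge0$. Let $\Phi$ be a bounded function which vanishes on $(-\infty,0]$, equals $Kx$ on $[0,3K]$, and is concave and non-decreasing on $[0,\infty)$. Suppose that*

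$$\mathbb E[\Phi(x-g(\theta,Z))]\ge\Phi(x-1)-\Delta\qquad\text{for all }x>3K\text{ and }\theta\in\mathbb R^d.\tag{10}$$

*Then every rule satisfies $\sum_{n=1}^N\mathbb P(|M_n|\le K)\le C(\sup\Phi+N\Delta)$, where $C$ depends only on $\varphi$.*

*Proof.* We have $2\,\mathbb E(1-g)_+=\int|(\varphi f)(z+\theta)-f(z)|\,dz$. This is continuous in $\theta$, tends to $2$ at infinity, and never vanishes by (A). Hence $\gamma=\inf_\theta\mathbb E[(1-g)_+^2]$ is positive.

Let $\Psi(x)=\Phi(x)+(2K-|x|)_+^2/8$. This function is convex on $(-\infty,3K]$, equals $(x+2K)^2/8$ on $[-2K,2K]$, and satisfies $\Phi\le\Psi\le\sup\Phi$. We claim that for all $x$ and $\theta$,

$$\mathbb E[\Psi(x-g)]\ge\Psi(x-1)+\tfrac\gamma8\,\mathbf 1_{\{|x-1|\le K\}}-\Delta .$$

For $x>3K$ this follows from (10), since $\Psi(x-1)=\Phi(x-1)$. For $x\le3K$, convexity gives $\Psi(x-g)\ge\Psi(x-1)+(1-g)\Psi'(x-1)$. When $|x-1|\le K$, the term $(1-g)_+^2/8$ can be added to the right side. This proves the claim.

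Apply the claim conditionally on $\mathcal F_n$ with $x=1-M_n$, and sum over $n$. ∎

*Stage 2. Proof of Theorem 3.* We may assume $K\le\log N$. Define $\Phi$ on $(0,\infty)$ by

$$\Phi'(x)=K\min\Big(1,\Big(1-\frac{2\log(x/3K)}{\log N}\Big)_+\Big).$$

Then $\sup\Phi\le3K^2\sqrt N$. For $x>0$ and $y\ge0$,

$$\Phi(x)-\Phi(x-y)-y\Phi'(x)\le\frac{2K}{\log N}\int_0^{x\wedge y}\log\frac{x}{x-w}\,dw\le\frac{2Ky}{\log N}.$$

By concavity $\Phi(x)-\Phi'(x)\ge\Phi(x-1)$ for $x\ge1$. So (10) holds with $\Delta=2K/\log N$, and Lemma 5 gives Theorem 3. ∎

This also proves part 2 of Theorem 2 when $c=0$. From now on we assume (A), (B) and $c>0$.

*Stage 3. Every drift is slow or overshoots.* For $0<b\le1$ define $G_b$ on $[0,\infty)$ by $G_b(0)=0$ and

$$(1-t)_+^b=1-bt+t\,G_b(t).$$

The binomial series shows that $G_b$ is non-increasing on $[0,1]$, with $G_b(t)\ge-t$. For $t\ge1$ we have $G_b(t)=b-1/t\ge-1$. On $(0,1)$, a primitive of $|G_b'(t)|\,t^{-b}$ is

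$$\frac{1-(1-t)^b(1+bt)}{(1+b)\,t^{1+b}}.$$

Hence

$$\int_0^1|G_b'(t)|\,t^{-b}\,dt\le\frac1{1+b}.\tag{11}$$

Equality holds for $b<1$. It reflects the classical fact that $x_+^b$ is the scale function of a one-sided stable process of index $1+b$ [4, Chapter VII].

**Lemma 6.** *Let $b_*\in(0,1]$ and $\varepsilon>0$. There is $\alpha\in(0,1)$ such that for all large $x$, all $b\in[b_*,1]$ and all $\theta$,*

$$J:=\mathbb E\Big[g\,\Big(G_b(g/x)-\alpha\,\big(1\wedge\tfrac gx\big)\Big)\Big]\ge-x^{-\beta(b)+\varepsilon}.$$

*Proof.* Fix $\zeta>0$ with $3\zeta<\min(b_*,\varepsilon)$, and put $a=b-3\zeta$.

Suppose first that $\log x\ge(1+2c_ua)T$. By Lemma 3 (i) and $c_u\ge c$,

$$-J\le2x^{-a}\,\mathbb E[g^{1+a}]\le x^{-c_ua^2/(1+2c_ua)+o(1)}\le x^{-\beta(a)+o(1)},$$

uniformly in $b$ and $\theta$. Since $\beta'\le1$, we have $\beta(a)\ge\beta(b)-3\zeta$, and the bound follows.

Suppose now that $\log x<(1+2c_ua)T$, so that $T>\frac13\log x$. Put $\mu(t)=\mathbb E[g;\,g>tx]$ and $\Lambda=x^{2c\zeta/3}$. For $t\le\Lambda$ we have $\log(tx)-T\le2c_u(a+\zeta)T$. Let $\delta\in(0,1)$. For large $x$, (3) and Lemma 3 (iii), with $a+\zeta$ in place of $a$, give

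$$\mu(t)\le\frac{t^{\zeta-b}\mu(1)}{1-\delta}\quad(0<t\le1),\qquad\mu(t)\ge(1-\delta)\,t^{\zeta-b}\mu(1)\quad(1\le t\le\Lambda).$$

By Fubini's theorem, $J=\int_0^\infty G_b'(t)\mu(t)\,dt-\alpha\int_0^1\mu(t)\,dt$. Using (11) we obtain

$$J\ge\mu(1)\left[\frac{(1-\delta)(1-1/\Lambda)}{1+b-\zeta}-\frac1{1-\delta}\Big(\frac1{1+b}+\frac\alpha\zeta\Big)\right].$$

Now $\frac1{1+b-\zeta}-\frac1{1+b}\ge\zeta/4$. So $J\ge0$ for large $x$, provided $\delta$ and $\alpha$ are small in terms of $\zeta$. ∎

*Stage 4. The critical test function.* Let $r>r^*$. Choose $k$ with $\max(0,1-r)<k<\kappa$, and put $\eta=\kappa-k$ and $K=N^k$. Choose $s_+\in(s_-,1)$ with $Q(s_+)\le s_++\eta/2$. Let $\Phi$ vanish on $(-\infty,0]$, and set

$$\Phi(N^s)=N^{Q(s\wedge s_+)-\eta},\qquad s\in\mathbb R .$$

Then $\sup\Phi\le N^{1-\eta}$. Also $\Phi(x)=Kx$ on $[0,N^{s_-}]$, an interval which contains $[0,3K]$ for large $N$. For $x=N^s<N^{s_+}$, the derivative $\Phi'(x)=Q'(s)\cdot\Phi(x)/x$ is a product of two positive non-increasing functions. So $\Phi$ is concave on $[0,\infty)$.

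We check (10) with $\Delta=N^{-\eta/2}$, for large $N$. For $x\le N^{s_-}$ it is Jensen's inequality. For $x\ge N^{s_+}$ it follows from $\Phi(x-g)\ge(1-g/x)\Phi(x)$ and $\Phi(x)/x\le N^{-\eta/2}$.

It remains to treat $x=N^s$ with $s_-<s<s_+$. Put $b=Q'(s)$, so that $b\ge b_*=Q'(s_+)>0$. Since $Q'$ is Lipschitz on $(-\infty,s_+]$, for $0\le t<1$ we have

$$\frac{\Phi(x-tx)}{\Phi(x)}\ge(1-t)^b\exp\Big(-\frac{C\log^2(1-t)}{\log N}\Big)\ge(1-t)^b-\frac{Ct^2}{\log N}.$$

Let $\alpha$ be given by Lemma 6 with $\varepsilon=\eta/2$. For large $N$ and all $t\ge0$ we get

$$\Phi(x-tx)\ge\Phi(x)\big[1-bt+t\big(G_b(t)-\alpha(1\wedge t)\big)\big].$$

Take $t=g/x$ and apply Lemma 6:

$$\mathbb E[\Phi(x-g)]\ge\Phi(x)-\Phi'(x)-\Phi(x)\,x^{-1-\beta(b)+\eta/2}.$$

The equality in (2) says exactly that $\Phi(x)\,x^{-1-\beta(b)}=N^{-\eta}$. Since $x\le N$ and $\Phi(x)-\Phi'(x)\ge\Phi(x-1)$, this proves (10).

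Lemma 5 now gives, for every rule,

$$\frac1N\sum_{n=1}^N\mathbb P(|M_n|\le N^k)\le CN^{-\eta/2}.$$

For large $N$ and $n\le N$, the inequality $n^r|S_n-1|\le a$ implies $|M_n|\le N^k$. This ends the proof of Theorem 2. ∎

## 4 Applications

### 4.1 Positive payoffs

Suppose that $\varphi>0$ satisfies (A) and (B). An example is the larger of a guaranteed amount and the value of a Black–Scholes basket. Then $\Sigma$ is the whole sphere, so $c=1$. With $\phi=(1+\sqrt5)/2$, formula (1) becomes

$$r^*=1-\Big(\frac{3-\sqrt5}{3+\sqrt5}\Big)^{2/\sqrt5}=1-\phi^{-8/\sqrt5}.$$

This value is the same for all such payoffs and in every dimension.

### 4.2 Basket calls

Consider $\varphi(z)=\big(\sum_{i=1}^da_ie^{\sigma_i\cdot z}-K_0\big)_+$, with $a_i>0$, $K_0>0$ and $\sigma_i\neq0$. Put $e_i=\sigma_i/\|\sigma_i\|$.

**Proposition 4.1.** *If all the correlations $e_i\cdot e_j$, $i\ne j$, equal $\varrho\in[0,1]$, then Theorem 2 applies with $c=(1-\varrho)(1-1/d)$.*

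*Proof.* The payoff is convex, grows at most exponentially, and vanishes on an open set lying far in the direction $-\sum_ie_i$. So (A) and (B) hold.

A ray from a zero of $\varphi$ meets $\{\varphi>0\}$ exactly when its direction satisfies $e_i\cdot\omega>0$ for some $i$. Hence $c_u=1-\min_i(e_i\cdot u)_-^2$.

Let $\bar e$ be the mean of the $e_i$. Then $\min_i(-e_i\cdot u)\le-\bar e\cdot u\le\|\bar e\|$, with equality for $u=-\bar e/\|\bar e\|$. Thus $c=1-\|\bar e\|^2=1-(1+(d-1)\varrho)/d$. ∎

The exponent does not depend on the strike or on the volatilities. Table 4.1 gives some values of (1).

**Table 4.1.** Critical exponents

| Payoff | $c$ | $r^*$ |
|---|---|---|
| Call on one asset | 0 | 1 |
| Basket call, $d=2$, $\varrho=1/2$ | 0.25 | 0.894 |
| Basket call, $d=2$, $\varrho=0$ | 0.5 | 0.856 |
| Basket call, $d=10$, $\varrho=0$ | 0.9 | 0.826 |
| Positive payoff satisfying (A) and (B) | 1 | 0.821 |

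## 5 Practical considerations

The impossibility results cover every rule, including those which know $V$. The rule of Section 3.3 uses $z_0$, $c$, a direction $u$ with $c_u=c$, a resting drift, and a pilot satisfying (5). The first three can be read from the shape of the payoff. The proof of the rate is unchanged if $\theta^*$ is replaced by any fixed resting drift.

The pilot can sometimes be computed along the way. Suppose in addition that $\varphi f$ is Lipschitz, as it is for basket calls. When $n$ is a power of two, split $[-\log n,\log n]^d$ into $\lfloor n^{1/d}\rfloor^d$ equal cubes. Integrate $\varphi f$ with one uniform point in each cube, as in [7], building these points from $Z_1,\dots,Z_n$. Keep the result as $\hat V$ until the next power of two.

The root mean square error of this pilot is $O(n^{-1/2-1/d})$ up to a power of $\log n$. By the Borel–Cantelli lemma, its error is $O(n^{-r'})$ a.s. for every $r'<1/2+1/d$. So every rate

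$$r<\min\big(r^*,\ \tfrac12+\tfrac1d\big)$$

is attained without knowing $V$, with at most $2n$ additional evaluations of $\varphi$ up to time $n$. This is the whole range $r<r^*$ when $d\le2$, and also for positive payoffs when $d=3$.

These rules are not proposed as pricing algorithms, since the pilot is already more accurate than $S_n$. Their role is to show that the bound of Theorem 2 is sharp.

## 6 Conclusion

The best fixed drift is the right benchmark for the variance of the adaptive estimator, but not for the typical size of its error. Under (A) and (B), the supremum of the exponents attainable in probability is the number $r^*$ of (1). We have not decided whether $r^*$ itself is attained when $c>0$. When $c=0$, Theorem 3 shows that at least a factor $\log n$ is lost, and the exact loss remains open.
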